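# Unique continuation and inverse design from large particles in a self-similar fragmentation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear fragmentation equation with rate $x^\alpha$, $\alpha>0$, and a self-similar daughter distribution with a finite mean number of fragments. The initial datum is varied only at large sizes, and the state is measured only at small sizes, at one time. For every such daughter distribution, however rough, and every $\alpha$ outside an explicit set that is at most countable, we prove two statements. First, two finite-mass solutions that agree near size zero initially and at one later time coincide everywhere. Second, every target on a bounded range of sizes can be approximated using signed initial data carried by arbitrarily large particles. When the daughter distribution is a finite sum of powers near zero, we find the exceptional exponents exactly, and show that for them the large particles produce only a finite-dimensional family of small-size profiles. For analytic daughter distributions we localize the results to two arbitrarily short size windows, and we list all exceptions among the beta distributions. For uniform binary breakage the exceptional exponents are $2,1,\frac23,\frac12,\dots$. The first two are the usual numerical benchmarks.

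## 1. Introduction

In grinding, emulsification and polymer degradation, coarse material is fed in and fine material is collected. The operator chooses the feed within one range of sizes, while the product is measured or specified within another. We ask how much information passes between the two ranges.

Let $f(x,t)$ be the number density of particles of size $x$ at time $t$. It obeys

$$
\partial_t f(x,t)=\int_x^\infty b(x,y)S(y)f(y,t)\,dy-S(x)f(x,t),\qquad f(x,0)=f_0(x). \tag{1.1}
$$

Here $S$ is the fragmentation rate and $b$ the daughter distribution. We work with the self-similar coefficients

$$
S(x)=x^\alpha,\qquad b(x,y)=\frac1y\,h\Big(\frac xy\Big). \tag{1.2}
$$

The forward problem is treated in [1], and explicit solutions for special $h$ go back to Ziff and McGrady [2, 3, 4]. Doumic, Escobedo and Tournus [5, 6] recover the coefficients from long-time or short-time profiles. Le, Tran and Nguyen [7] reconstruct the initial state of a model with size diffusion from boundary data on a time interval. Optimal control of coagulation and fragmentation is studied in [8].

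The closest work is that of Das [9]. It seeks $f_0$ such that $f(\cdot,T)$ matches a target $f^*$, by adjoint-based gradient descent, and tests the method on $b=2/y$ with $S=x$ and $S=x^2$. There the control and the target both range over all sizes. Separating the two ranges leads to the following question.

*Do the small particles at one time determine the large particles that produced them, and can every small-size profile be designed from large particles alone?*

For the two test problems of [9], the formulas of [2] show that the answer is no. We show that these two problems are exceptional.

Similar properties are known for fractional operators, as antilocality and Runge approximation [10, 11, 12, 13]. Berger and Schilling [14] characterize unique continuation for translation invariant Lévy operators. Uniqueness from support conditions at two times is known for dispersive equations [15]. These results do not apply to (1.1). Indeed, for $b=2/y$ the part of the generator that maps sizes above a threshold to sizes below it has rank one. Any unique continuation must then come from repeated breakage. We know of no earlier theorem of this kind for (1.1).

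Our starting point is a known diagonalization by a generalized gamma function. This function is studied by Bertoin and Yor [16], Berg [17], and Patie and Savov [18]. Patie and Sarkar [19] use it for the spectral analysis of self-similar Markov semigroups. The new step is to show that vanishing at two times forces this function to be meromorphic in the whole plane, and then to use its zeros or its decay to obtain a contradiction.

### 1.1. Contributions and organization of the work

Throughout, the coefficients have the form (1.2), with $\alpha>0$ and $h$ integrable.

- Section 2 defines the uniqueness property (U) and the design property (D), and recalls the diagonalization.
- Section 3 proves (U) and (D) for every $h$ and every $\alpha$ outside an explicit set that is at most countable (Theorem 3.1).
- Section 4 gives a necessary and sufficient condition when $h$ is a finite sum of powers, possibly with logarithms, near zero. Either (U) and (D) both hold, or the map from large to small sizes has finite rank (Theorem 4.1).
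- Section 5 treats arbitrarily short size windows when $h$ is analytic, with at most a power singularity at $z=1$. It draws consequences for gradient descent and for the optimal nonnegative feed.
- Section 6 returns to the test problems of [9] and classifies the beta distributions.

The controls in (D) are signed, so they represent differences of physical feeds. We prove no stability estimate. For general $h$, we do not decide which members of the countable set are true exceptions.

## 2. The forward problem

We always assume:

**(A1)** $S(x)=x^\alpha$ with $\alpha>0$.

**(A2)** $b(x,y)=y^{-1}h(x/y)$, where $0\le h\in L^1(0,1)$ and $\int_0^1 zh(z)\,dz=1$.

Put

$$
\kappa(s)=1-\int_0^1z^{s+1}h(z)\,dz,\qquad \beta=\sup\Big\{\theta:\int_0^1z^{1-\theta}h(z)\,dz<\infty\Big\}\in[1,\infty].
$$

The function $\kappa$ is holomorphic for $\Re s>-\beta$. For $f_0\in L^1(x\,dx)$, *the solution* means the usual mass-conserving one. It is the limit of the solutions with truncated data, as recalled below.

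**Definition 2.1.** The pair $(h,\alpha)$ has property (U), respectively (D), if the following holds for all $T,a>0$.

**(U)** If $f_0\in L^1(x\,dx)$ and $f_0=f(\cdot,T)=0$ a.e. on $(0,a)$, then $f_0=0$.

**(D)** For all $f^*\in C_c(0,\infty)$, $R>0$, $\varepsilon>0$ and $\theta\in(0,\beta)$, there is a real $f_0\in C_c^\infty(R,\infty)$ such that

$$
|f(x,T)-f^*(x)|\le\varepsilon x^{\theta-2}\qquad\text{for }0<x\le a.
$$

By linearity, (U) says that the initial and final states on $(0,a)$ determine all of $f_0$. Property (D) implies approximation of every target in $L^1((0,a),x\,dx)$. It also implies approximation in $L^2(0,a)$ if $\beta>3/2$, for instance if $h$ is bounded.

### 2.1. Reduction to a linear rate

Set $\xi=x^\alpha$ and $g(\xi,t)=x^2f(x,t)$. Let $\mu$ be the image of the probability measure $zh(z)\,dz$ under $z\mapsto z^\alpha$. We write

$$
(\mu*g)(\xi)=\int g(\xi/z)\,\mu(dz),\qquad \hat g(s)=\int_0^\infty\xi^sg(\xi)\frac{d\xi}\xi,\qquad\hat\mu(s)=\int z^s\mu(dz).
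$$

Equation (1.1) becomes $\partial_tg=Ag:=\mu*(\xi g)-\xi g$. With

$$
\phi(s)=1-\hat\mu(s)=\kappa(\alpha s),\qquad\gamma=\beta/\alpha,
$$

we have $\widehat{Ag}(s)=-\phi(s)\hat g(s+1)$.

Let $X=L^1(\mathbb R_+,d\xi/\xi)$, with norm $\|\cdot\|$. For $c>-\gamma$, let $X_c(R)=L^1((0,R),\xi^{c-1}d\xi)$. For $0<\theta<\gamma$, let $\mathcal C_\theta(R)$ consist of the continuous $g$ that vanish on $[R,\infty)$ and are $o(\xi^\theta)$ at zero, with norm $\sup\xi^{-\theta}|g|$.

The operator $A$ is bounded on $X_c(R)$ and on $\mathcal C_\theta(R)$. Hence $P_t=e^{tA}$ is defined and invertible on these spaces. For $g\in X_c(R)$ and $\Re s\ge c$, the exponential series gives the familiar expansion (compare [20])

$$
\widehat{P_tg}(s)=\sum_{k\ge0}\frac{(-t)^k}{k!}\,\phi(s)\cdots\phi(s+k-1)\,\hat g(s+k). \tag{2.1}
$$

For $t\ge0$, $P_t$ is positive and preserves $\int g\,d\xi/\xi$. It therefore extends by density to a strongly continuous contraction semigroup on $X$. This defines the solution.

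### 2.2. Diagonalization

The next two lemmas are versions of known facts [16, 17, 18, 19]. We prove them in the form needed.

**Lemma 2.1.** *There is a positive measure $w$ on $(0,1]$, with $\sup_{r>0}w([r,2r])<\infty$, whose transform $W=\hat w$ is holomorphic and zero-free for $\Re s>0$ and satisfies*

$$
W(s+1)=\phi(s)W(s), \tag{2.2}
$$

$$
|W(s)|\le1,\qquad|W(s)/W(\zeta)|\le Ce^{|s-\zeta|}\qquad(\Re s,\ \Re\zeta\ge1). \tag{2.3}
$$

*Proof.* The measure $\lambda=\sum_{k\ge1}\mu^{*k}/k$ on $(0,1)$ satisfies $\hat\lambda=-\log\phi$ for $\Re s>0$. Define

$$
W(s)=\exp\int\frac{z^s-z}{1-z}\,\lambda(dz).
$$

This function is holomorphic and zero-free for $\Re s>0$, and satisfies (2.2).

We have $W(1+s)=\exp\big(-\int(1-z^s)\frac z{1-z}\lambda(dz)\big)$. By the Lévy–Khintchine formula in the variable $-\log z$, this is the transform of a probability measure $\varpi$ on $(0,1]$. That proves the first bound in (2.3).

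Put $w=\varpi*\sum_{k\ge0}\mu^{*k}$. Then $\hat w(s)=W(s+1)/\phi(s)=W(s)$. The renewal measure $\sum\mu^{*k}$ is uniformly bounded on the intervals $[r,2r]$, and hence so is $w$.

Finally, choose $z_1<1$ with $\lambda((z_1,1))\le1$. For $z>z_1$ use

$$|z^s-z^\zeta|\le|s-\zeta|\,z|\log z|\le|s-\zeta|(1-z),$$

and for $z\le z_1$ use $|z^s-z^\zeta|\le2z$. This gives the second bound in (2.3). ∎

The formula

$$
\frac1{W(s)}=\frac{\phi(s)\phi(s+1)\cdots\phi(s+n-1)}{W(s+n)},\qquad\Re s+n>0, \tag{2.4}
$$

continues $1/W$ holomorphically to $\Re s>-\gamma$. If $\phi$ is meromorphic in $\mathbb C$, it also continues $W$ meromorphically to $\mathbb C$.

**Lemma 2.2.** *Let $g\in X$ and $u=w*g$. Then $w*P_tg=e^{-t\xi}u$. For $t,c>0$ and $\Re s>0$,*

$$
\int\xi^c|P_tg|\frac{d\xi}\xi\le C_c\,t^{-c}\|g\|,\qquad W(s)\widehat{P_tg}(s)=\int\xi^se^{-t\xi}u(\xi)\frac{d\xi}\xi. \tag{2.5}
$$

*If $u=0$, then $g=0$.*

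*Proof.* Lemma 2.1 gives $\int_r^{2r}(w*|g|)\,d\xi/\xi\le C\|g\|$ for all $r>0$. When $g$ has bounded support, (2.1) and (2.2) show that $w*P_tg$ and $e^{-t\xi}u$ have the same transform. The identity extends to $X$ by density.

Apply it to $|g|$, multiply by $\xi^c$, and integrate over the intervals $[2^j/t,2^{j+1}/t]$, $j\in\mathbb Z$. Since $|P_tg|\le P_t|g|$, this gives the estimate in (2.5). Fubini's theorem then gives the equality. If $u=0$, then (2.5) yields $P_tg=0$ for all $t>0$, and so $g=0$. ∎

We also need an elementary fact about moments.

**Lemma 2.3.** *Let $\nu$ be a finite complex measure with bounded support in $[0,\infty)$. If $\limsup_k|\int v^k\,\nu(dv)|^{1/k}\le r$, then $\nu$ vanishes on $(r,\infty)$.*

*Proof.* The Laurent series at infinity continues $\int(\zeta-v)^{-1}\nu(dv)$ holomorphically to $|\zeta|>r$. Apply the Stieltjes inversion formula. ∎

## 3. Unique continuation for the forward and adjoint equations

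Both (U) and (D) will follow from one condition.

**(N)** Either $\phi$ has no meromorphic continuation to $\mathbb C$, or it has one and, for some $s_0\in\mathbb C$,

$$
\lim_{k\to\infty}\big(k!\,|W(s_0-k)|\big)^{1/k}=0. \tag{3.1}
$$

Condition (3.1) includes the requirement that $s_0-k$ is not a pole for large $k$. It is unchanged when an integer is added to $s_0$.

### 3.1. The forward equation

**Proposition 3.1.** *Condition (N) implies (U).*

*Proof.* Suppose that $g\in X$ is nonzero, and that $g$ and $P_Tg$ vanish on $(0,a)$. Write $M_t=\widehat{P_tg}$ and $u=w*g$. The functions $M_0$ and $M_T$ are holomorphic for $\Re s<0$, where

$$
|M_0(s)|,\ |M_T(s)|\le a^{\Re s}\|g\|. \tag{3.2}
$$

*Step 1: moments in time.* Put $\delta=\min(1,\gamma)$ and let $-\delta<c=\Re s<0$. For data in $X_c(R)$ the equation gives

$$
M_t(s)=M_0(s)-\phi(s)\int_0^tM_\tau(s+1)\,d\tau. \tag{3.3}
$$

By (2.5), the integrand is bounded by $C\tau^{-1-c}$ times the norm of the datum in $X$, and this bound is integrable. Apply (3.3) with $s=c$ to truncations of $|g|$. Monotone convergence yields

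$$
\sup_{t\le T}\int\xi^c|P_tg|\frac{d\xi}\xi\le\int\xi^c|g|\frac{d\xi}\xi+C\|g\|.
$$

The same estimate for the tails of $g$ shows that (3.3) holds for $g$ itself.

For a polynomial $Q$, define

$$
N_Q(s)=\int_0^TQ(t)M_t(s+1)\,dt.
$$

By the last estimate and (2.5), $N_Q$ is holomorphic for $-1-\delta<\Re s<0$. Integrating by parts with (3.3), we find for $-\delta<\Re s<0$ that

$$
\phi(s)N_Q(s)=Q(0)M_0(s)-Q(T)M_T(s)+N_{Q'}(s-1). \tag{3.4}
$$

*Step 2: $\phi$ is meromorphic.* For $Q=1$, (3.4) reads $\phi N_1=M_0-M_T$. If $N_1\equiv0$, then $P_Tg=g$. Lemma 2.2 then gives $(1-e^{-T\xi})u=0$ and $g=0$. Hence $N_1\not\equiv0$.

Suppose that all the $N_Q$ are meromorphic in $-\sigma<\Re s<0$, as is true for $\sigma=1+\delta$. Then $\phi=(M_0-M_T)/N_1$ is meromorphic in that strip. Formula (3.4) now continues $N_{Q'}$ to $-\sigma-1<\Re s<0$. Every polynomial is a derivative, so we may replace $\sigma$ by $\sigma+1$.

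By induction, $\phi$ is meromorphic in $\mathbb C$ and (3.4) holds throughout $\Re s<0$. By (N), condition (3.1) holds, and we may take $-1<\Re s_0\le0$.

*Step 3: conclusion.* Multiply (3.4) by $W(s)$, use (2.2), and iterate. We obtain the identity of meromorphic functions

$$
W(s+1)N_Q(s)=\sum_{k\ge0}W(s-k)\Big[Q^{(k)}(0)M_0(s-k)-Q^{(k)}(T)M_T(s-k)\Big]. \tag{3.5}
$$

Take $Q(t)=t^j\,(t(T-t))^{n+1}$ with $j\in\{0,1\}$. Only the terms $n+1\le k\le2n+3$ occur, and by (2.5) the integral $N_Q$ converges for $-1<\Re s<1$. Thus (3.5) extends to that strip, and for large $n$ it can be evaluated at $s_0$.

Cauchy's estimates give $|Q^{(k)}(0)|,|Q^{(k)}(T)|\le C^{n+1}k!$. Put $F(t)=t(T-t)M_t(s_0+1)$, which is bounded and continuous on $(0,T)$. From (3.1), (3.2) and (3.5),

$$
\lim_{n\to\infty}\Big|\int_0^T(t(T-t))^n\,t^jF(t)\,dt\Big|^{1/n}=0,\qquad j=0,1.
$$

By Lemma 2.3, the image of $t^jF(t)\,dt$ under $t\mapsto t(T-t)$ vanishes on $(0,\infty)$. This means that

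$$
F(t)+F(T-t)=0,\qquad tF(t)+(T-t)F(T-t)=0.
$$

Hence $F=0$. By (2.5), the Laplace transform of $\xi^{s_0}u(\xi)$ vanishes on $(0,T)$. So $u=0$ and $g=0$, a contradiction. ∎

### 3.2. The adjoint equation

**Proposition 3.2.** *Condition (N) implies (D).*

*Proof.* We work in the variable $\xi$, rescaling $a$, $R$ and $\theta$ accordingly, so that $0<\theta<\gamma$.

*Step 1: duality.* Let $\psi$ be a measure on $(0,a]$ with $\int\xi^\theta\,d|\psi|<\infty$, and suppose that $\int P_Tg\,d\psi=0$ for all $g\in C_c^\infty(R,\infty)$. By the Hahn–Banach theorem, it suffices to prove $\psi=0$.

Since $P_T$ is bounded on each $\mathcal C_\theta(R')$, there is a measure $\psi_T$ such that

$$
\int P_Tg\,d\psi=\int g\,d\psi_T\qquad\text{for all }g\in\bigcup_{R'}\mathcal C_\theta(R'). \tag{3.6}
$$

This is the adjoint state. It is carried by $(0,R]$, and $\int\xi^\theta d|\psi_T|<\infty$. As $P_T$ is invertible on $\mathcal C_\theta(R')$, it is enough to show $\psi_T=0$. Define

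$$
\Psi(s)=\int\xi^{-s}d\psi,\qquad\Psi_T(s)=\int\xi^{-s}d\psi_T.
$$

These functions are holomorphic for $\Re s<-\theta$ and bounded on vertical lines there.

*Step 2: an integral formula.* Fix $-\gamma<c'<c<-\theta$ and an integer $n\ge1-c'$. Rotating the path in Euler's integral through the angle $\pm3/2$ gives

$$
|\Gamma(\sigma+i\tau)|\le\Gamma(\sigma)\,(\cos\tfrac32)^{-\sigma}e^{-3|\tau|/2},\qquad\sigma>0. \tag{3.7}
$$

By (2.3) and (2.4), $|1/W(\zeta)|\le Ce^{|\Im\zeta|}$ on the line $\Re\zeta=c$. Therefore

$$
V(s)=\frac1{2\pi i}\int_{\Re\zeta=c}\Gamma(\zeta-s)\,T^{s-\zeta}\,\frac{\Psi(\zeta)}{W(\zeta)}\,d\zeta
$$

is holomorphic in the whole half-plane $\Re s<c$. For each fixed $s_0$ and all large $k$, (3.7) also gives

$$
|V(s_0-k)|\le C^kk!. \tag{3.8}
$$

We claim that

$$
\Psi_T(s)/W(s)=V(s)\qquad\text{for }-\gamma<\Re s<c. \tag{3.9}
$$

Let $\chi\in C_c^\infty(0,\infty)$ and $g=(-A)^n\chi$. Then $g\in\mathcal C_\theta(R')\cap X_{c'}(R')$ for large $R'$. Moreover $\hat g=H/W$, where

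$$H(s)=W(s+n)\hat\chi(s+n).$$

Both $\hat g$ and $H$ decrease rapidly on $\Re s=c'$. The function $H$ is the transform of $v=\xi^n(w*\chi)$. By (2.1) and Mellin inversion for $v$, we have on $\Re\zeta=c$

$$
\widehat{P_Tg}(\zeta)=\frac{\widehat{e^{-T\xi}v}(\zeta)}{W(\zeta)}=\frac1{2\pi i}\int_{\Re s=c'}\Gamma(\zeta-s)T^{s-\zeta}\frac{W(s+n)}{W(\zeta)}\,\hat\chi(s+n)\,ds.
$$

By (2.3), (2.4) and (3.7), the factor multiplying $\hat\chi$ is $O(e^{-|\Im(\zeta-s)|/2})$. So $\widehat{P_Tg}$ is integrable on $\Re\zeta=c$.

Insert the inversion formulas for the continuous functions $P_Tg$ and $g$ into (3.6). Fubini's theorem gives

$$
\int_{\Re s=c'}\Big[V(s)-\frac{\Psi_T(s)}{W(s)}\Big]W(s+n)\,\hat\chi(s+n)\,ds=0.
$$

Here the factor multiplying $\hat\chi$ is bounded and continuous. As $\chi$ varies, $\hat\chi$ runs through the Fourier transforms of all test functions on the real line. Hence the factor vanishes, and (3.9) follows.

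*Step 3: conclusion.* Suppose $\psi_T\neq0$, so that $\Psi_T\not\equiv0$. Then $1/W=V/\Psi_T$ continues meromorphically to $\mathbb C$, and so does $\phi(s)=W(s+1)/W(s)$. By (N), condition (3.1) holds. Since $\Psi_T=WV$, (3.8) gives

$$|\Psi_T(s_0-k)|^{1/k}\to0.$$

Apply Lemma 2.3 to $\xi^{k_0-s_0}\psi_T$, with $k_0$ a large integer. It gives $\psi_T=0$, a contradiction. ∎

### 3.3. Arbitrary daughter distributions

Put $\mathcal E(h)=\emptyset$ if $\beta=\infty$, or if $\kappa$ has no meromorphic continuation to $\mathbb C$. In the remaining case, use the continuation to define

$$
\mathcal E(h)=\Big\{\frac{|\rho+\beta|}k:\ \rho\in\mathbb R,\ \kappa(\rho)=0,\ k=1,2,\dots\Big\}.
$$

This set is at most countable.

**Theorem 3.1 (Recovery and design).** *Assume (A1) and (A2). If $\alpha\notin\mathcal E(h)$, then (U) and (D) hold.*

*Proof.* We check (N), and may assume that $\phi$ is meromorphic in $\mathbb C$.

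Let $\beta=\infty$. Choose $r<1$ with $\mu((0,r])>0$. For $j\ge1$,

$$
-\phi(\tfrac12-j)=\int(z^{1/2-j}-1)\,\mu(dz)\ge c\,r^{-j}
$$

with $c>0$. By (2.2), $|W(\frac12-k)|\le C^kr^{k^2/2}$, which gives (3.1).

Let $\beta<\infty$. By Landau's theorem, the real point of the boundary of convergence of the Laplace transform of a positive measure is singular [21, Ch. II, Theorem 5b]. So $-\gamma$ is a pole of $\phi$. Since $\alpha\notin\mathcal E(h)$, $\phi$ has no zero in $-\gamma+\mathbb Z$. Formula (2.4) gives $W(-\gamma-k)=0$ for all $k\ge0$, and (3.1) holds again. ∎

*Remark 3.1.* Suppose $\beta<\infty$ and $\alpha\notin\mathcal E(h)$. Then vanishing to infinite order at $x=0$ suffices in (U), in the sense that

$$\int_0^1x^{-k}\big(|f_0(x)|+|f(x,T)|\big)\,dx<\infty\qquad\text{for every }k.$$

Indeed, Steps 1 and 2 of Proposition 3.1 use only this assumption. In Step 3 the right side of (3.5) is zero at $s_0$ for large $n$, so (3.2) is not needed.

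## 4. Classification of the exceptional exponents

In this section we add the following assumption.

**(A3)** On some interval $(0,z_0)$, $h$ is a finite linear combination, possibly zero, of functions $z^\nu(\log z)^j$ with $\nu\in\mathbb C$ and $j\in\{0,1,\dots\}$.

Nothing further is required on $(z_0,1)$. Power laws, polynomials, splines and histograms all satisfy (A3).

**Definition 4.1.** The pair $(h,\alpha)$ is *resonant* if $\kappa$ is rational and its zeros and poles can be paired so that

$$
\kappa(s)=\prod_{i=1}^n\frac{s-\rho_i}{s-\pi_i},\qquad\rho_i-\pi_i\in\alpha\mathbb Z.
$$

For such a pairing we put $N=\alpha^{-1}\sum_i|\rho_i-\pi_i|$.

**Lemma 4.1.** *Assume (A1)–(A3). If $\kappa$ is not rational, then (N) holds.*

*Proof.* Extend the combination in (A3) to $(0,1)$ and subtract it from $h$. This gives $\phi=\phi_0-\hat\sigma$. Here $\phi_0$ is rational with $\phi_0(\infty)=1$, and $\sigma$ is a nonzero absolutely continuous finite measure on some $[e^{-L},1]$. In particular $\phi$ is meromorphic in $\mathbb C$.

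Choose $d$ such that $\phi_0$ has no pole in $\Re s\le-d$, and put $F(\zeta)=\phi(-d-\zeta)$. Then $e^{-L\zeta}F$ is bounded and holomorphic on $\Re\zeta\ge0$. The canonical factorization of such functions [22, Ch. VI] gives

$$
\log|F(\zeta)|=\ell\,\Re\zeta+\log|B(\zeta)|+\mathcal P(\zeta),\qquad\Re\zeta>0.
$$

Here $\ell\in\mathbb R$, and $\mathcal P$ is the Poisson integral of $\log|F(iy)|\in L^1(dy/(1+y^2))$. The Blaschke product $B$ has zeros $\zeta_n=x_n+iy_n$ satisfying

$$
\sum_n\frac{x_n}{1+|\zeta_n|^2}<\infty. \tag{4.1}
$$

By dominated convergence, $\mathcal P(j+i\tau)=o(j)$ as $j\to\infty$, for each fixed $\tau$.

If $\ell\le0$, then $\limsup_j|\hat\sigma(-d-j)|^{1/j}\le1$. Lemma 2.3, in the variable $v=1/z$, would give $\sigma=0$. Hence $\ell>0$.

A polynomial multiple of $F$ is entire of exponential type. So there are $O(k)$ zeros with $|\zeta_n|\le k$, and $\sum(1+|\zeta_n|)^{-2}<\infty$. By the Borel–Cantelli lemma, almost every $\tau\in\mathbb R$ satisfies

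$$|\tau-y_n|\ge c_\tau(1+|\zeta_n|)^{-2}\quad\text{for all }n,$$

with $c_\tau>0$. Fix such a $\tau$ for which $s_0=-d-i\tau$ is not a pole of $W$. We claim that

$$
-\sum_{j=1}^k\log|B(j+i\tau)|=\frac12\sum_n\sum_{j=1}^k\log\Big(1+\frac{4jx_n}{|j+i\tau-\zeta_n|^2}\Big)=o(k^2). \tag{4.2}
$$

Let $k\ge|\tau|$. The zeros with $|\zeta_n|>4k$ contribute at most $8k^2\sum_{|\zeta_n|>4k}x_n|\zeta_n|^{-2}$, which is $o(k^2)$.

Consider a zero with $|\zeta_n|\le4k$. The at most two indices with $|j-x_n|<1$ contribute $O(\log k)$. The other indices contribute at most

$$
\int_0^\infty\log(1+4kx_n/v^2)\,dv=2\pi\sqrt{kx_n}.
$$

There are $O(k)$ such zeros. By (4.1) and dominated convergence, their real parts sum to $o(k^2)$. The Cauchy–Schwarz inequality now gives (4.2).

Finally, $W(s_0-k)=W(s_0)/\prod_{j=1}^kF(j+i\tau)$. Thus $|W(s_0-k)|\le\exp(-\ell k^2/2+o(k^2))$, which implies (3.1). ∎

**Theorem 4.1 (Dichotomy).** *Assume (A1)–(A3).*

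1. *If $(h,\alpha)$ is not resonant, then (U) and (D) hold.*
2. *Let $(h,\alpha)$ be resonant, and let $T,a>0$. As $f_0\in L^1(x\,dx)$ ranges over the data vanishing on $(0,a)$, the profiles $f(\cdot,T)|_{(0,a)}$ form a space of dimension at most $N$. In particular, (U) and (D) both fail.*

*Proof.* (1) We check (N). By Lemma 4.1 we may assume that $\phi$ is rational. Since $\phi(\infty)=1$, it has as many zeros as poles.

As the pair is not resonant, the two counts differ in some coset of $\mathbb Z$. Hence some coset $s_0+\mathbb Z$ contains more poles than zeros. By (2.4), $W(s_0-k)=0$ for all large $k$, so (N) holds.

(2) Each factor of $\phi$ telescopes. For an integer $m\ge1$,

$$
\frac{s-\rho}{s-\rho+m}=\frac{\mathcal R(s+1)}{\mathcal R(s)},\qquad\mathcal R(s)=\prod_{j=0}^{m-1}\frac1{s-\rho+j},
$$

and negative shifts are handled by taking reciprocals. So there are nonzero polynomials $\Pi_1,\Pi_2$, with $\deg\Pi_1+\deg\Pi_2\le N$, such that $\Pi_1/\Pi_2$ satisfies (2.2).

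The function $W\Pi_2/\Pi_1$ is holomorphic for large $\Re s$ and has period one, so it is entire. By (2.3), it grows at most polynomially in a period strip. It is therefore constant, and we may assume $W=\Pi_1/\Pi_2$.

Let $D=-\xi\,d/d\xi$, which multiplies transforms by $s$. Then $\Pi_2(D)(w*g)=\Pi_1(D)g$ in distributions. This holds for $g\in X$ of bounded support by comparing transforms, and for all $g\in X$ by density.

Let $g$ vanish on $(0,a^\alpha)$ and put $u=w*g$. By Lemma 2.2, on that interval we have

$$
\Pi_2(D)u=0,\qquad\Pi_1(D)P_Tg=\Pi_2(D)(e^{-T\xi}u). \tag{4.3}
$$

The pairs $(u,P_Tg)$ solving these ordinary differential equations form a space of dimension $\deg\Pi_1+\deg\Pi_2\le N$. ∎

## 5. Size windows and the gradient descent method

In this section we assume (A1), (A2) and the following condition.

**(A4)** $h(z)=(1-z)^{q-1}h_1(z)$, where $q>0$, $h_1$ is real-analytic on $(0,1]$, and $h_1(1)\ne0$.

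Fix $T>0$. Let $\omega$ and $\Omega$ be compact intervals of positive length in $(0,\infty)$, with $\max\omega<\min\Omega$. We feed in $\Omega$ and observe in $\omega$:

$$
\Lambda:L^2(\Omega)\to L^2(\omega),\qquad\Lambda f_0=f(\cdot,T)|_\omega.
$$

**Theorem 5.1 (Arbitrary windows).** *Assume (A1), (A2) and (A4). Suppose either that (U) and (D) hold, or that $q$ is not an integer. Then $\Lambda$ is injective and has dense range.*

*Proof.* *Step 1: the Green function.* Under $\mu$, the variable $r=-\log z$ has density $r^{q-1}\varrho(r)$, where $\varrho$ is real-analytic on $[0,\infty)$ and $\varrho(0)\ne0$. Regard $g$ as a function of $v=\log\xi$. For compactly supported $g$, iterating Duhamel's formula gives

$$
P_Tg(v)=e^{-Te^v}g(v)+\int_v^\infty G(\eta,\eta-v)g(\eta)\,d\eta,\qquad G(\eta,r)=\sum_{k\ge1}r^{kq-1}G_k(\eta,r),
$$

where

$$
G_k(\eta,r)=\int_{\vartheta_1+\dots+\vartheta_k=1}\ \prod_{i=1}^k\vartheta_i^{q-1}\varrho(r\vartheta_i)\,\xi_{i-1}\int_{t_0+\dots+t_k=T}e^{-\sum_{i=0}^k\xi_it_i}\,dt\,d\vartheta.
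$$

All integration variables are nonnegative, and $\xi_i=\exp(\eta-r(\vartheta_1+\dots+\vartheta_i))$.

Given $L>0$, choose a bounded convex complex neighbourhood of $[0,L]$ on which $\varrho$ is holomorphic and bounded. Each $G_k$ is holomorphic for $\eta\in\mathbb C$ and $r$ in this neighbourhood. For bounded $\eta$ we have $|G_k|\le C^k/k!$, because the time simplex has volume $T^k/k!$ and $\int\prod\vartheta_i^{q-1}d\vartheta=\Gamma(q)^k/\Gamma(kq)$. Hence $G$ is real-analytic for $r>0$. Also,

$$G_1(\eta,0)=\varrho(0)\,Te^\eta e^{-Te^\eta}\ne0.$$

*Step 2: the case of (U) and (D).* If $\Lambda f_0=0$, analyticity gives $f(\cdot,T)=0$ on $(0,\min\Omega)$. Then (U) gives $f_0=0$.

Let $\psi\in L^2(\omega)$ be orthogonal to the range of $\Lambda$. Its adjoint state is analytic on $(\max\omega,\infty)$ and vanishes on $\Omega$, hence on that whole half-line. So $\psi$ is orthogonal to every profile produced by data in $C_c^\infty(\max\omega,\infty)$. Then (D) gives $\psi=0$.

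*Step 3: non-integer $q$.* We adapt the classical branch-cut argument for the antilocality of fractional integrals. Let $g\ne0$ be integrable with compact support, and put $\eta_0=\min\operatorname{supp}g$. Suppose that

$$F(v)=\int G(\eta,\eta-v)g(\eta)\,d\eta$$

vanishes on an interval $(v_0,v_1)$ to the left of $\eta_0$.

With principal powers, $F$ is holomorphic in a thin rectangle around $[v_0,\eta_0]$, slit along $[\eta_0,\infty)$. It therefore vanishes there. The boundary values on the slit exist in $L^1$, since the kernel is bounded by $C(1+|\eta-v|^{q-1})$. Subtracting the two boundary values gives, for small $\epsilon$ and a.e. $v\in(\eta_0,\eta_0+\epsilon)$,

$$
\sum_{k\ge1}\sin(\pi kq)\int_{\eta_0}^v(v-\eta)^{kq-1}G_k(\eta,\eta-v)g(\eta)\,d\eta=0. \tag{5.1}
$$

Expand $G_k(\eta,-r)=\sum_{j\ge0}G_{kj}(\eta)r^j$, with $|G_{kj}|\le C^{k+j}$. Let $\mathcal I^\sigma$ be the Riemann–Liouville integral based at $\eta_0$. Its norm on $L^1(\eta_0,\eta_0+\epsilon)$ is at most $\epsilon^\sigma/\Gamma(\sigma+1)$. Cancelling the injective operator $\mathcal I^q$ in (5.1), we obtain

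$$
\sum_{k\ge1,\ j\ge0}\sin(\pi kq)\,\Gamma(kq+j)\,\mathcal I^{(k-1)q+j}(G_{kj}\,g)=0.
$$

The term $(k,j)=(1,0)$ multiplies $g$ by a function bounded away from zero. Since $\Gamma(\sigma+q)/\Gamma(\sigma+1)\le C(1+\sigma)^q$, the operator norms of the other terms have a sum that tends to zero with $\epsilon$. So $g=0$ near $\eta_0$, a contradiction. Thus $\Lambda$ is injective.

After reflection of both variables, the transposed kernel has the same form, with $G_k(r-\eta,r)$ in place of $G_k(\eta,r)$. The same argument shows that $\Lambda^*$ is injective, so the range of $\Lambda$ is dense. ∎

### 5.1. Consequences for the optimal control problem

For $f^*\in L^2(\omega)$, the windowed versions of the cost and iteration of [9] are

$$
J(f_0)=\tfrac12\|\Lambda f_0-f^*\|_{L^2(\omega)}^2,\qquad f_0^{k+1}=f_0^k-\varepsilon_0\Lambda^*(\Lambda f_0^k-f^*).
$$

**Corollary 5.1.** *Under the assumptions of Theorem 5.1, the following hold.*

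1. *Let $0<\varepsilon_0<2/\|\Lambda\|^2$. The unconstrained iteration satisfies $J(f_0^k)\to0$ for every target and every starting point. If $f^*=\Lambda f_0$, then $f_0^k\to f_0$ in $L^2(\Omega)$.*
2. *For each $M>0$, $J$ has exactly one minimizer in $\{0\le f_0\le M\}$. If the minimum is positive, the minimizer agrees a.e. with a function that takes only the values $0$ and $M$ and has finitely many jumps.*

*Proof.* (1) The residual is multiplied at each step by $I-\varepsilon_0\Lambda\Lambda^*$, and the error by $I-\varepsilon_0\Lambda^*\Lambda$. Both $\Lambda$ and $\Lambda^*$ are injective. By the spectral theorem, the powers of these two operators tend strongly to zero.

(2) The functional $J$ is continuous and strictly convex, and the constraint set is convex and weakly compact. So there is a unique minimizer $\bar f_0$. If $J(\bar f_0)>0$, the gradient $\Lambda^*(\Lambda\bar f_0-f^*)$ is nonzero. It is analytic near $\Omega$, so it has finitely many zeros in $\Omega$. First-order optimality forces $\bar f_0=0$ where the gradient is positive, and $\bar f_0=M$ where it is negative. ∎

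## 6. Test cases

Below, $\mathbb N=\{1,2,\dots\}$.

### 6.1. Test Case I (Uniform binary breakage)

For $b=2/y$ we have $\kappa(s)=s/(s+2)$. By Theorem 4.1, each of (U) and (D) holds if and only if $2/\alpha\notin\mathbb N$.

If $2/\alpha=m\in\mathbb N$, then $\Pi_1$ is constant and $\Pi_2(D)=(-\xi)^m(d/d\xi)^m$. By (4.3), the profile below the support of $f_0$ is $e^{-Tx^\alpha}$ times a polynomial in $x^\alpha$ of degree less than $m$.

The test problems of [9] are the cases $m=2$ and $m=1$. For $x$ below the support of $f_0$, the formulas of [2] read

$$
\begin{aligned}
S=x:&\qquad f(x,T)=e^{-Tx}\int\big(2T+T^2(y-x)\big)f_0(y)\,dy,\\
S=x^2:&\qquad f(x,T)=2Te^{-Tx^2}\int yf_0(y)\,dy.
\end{aligned}
$$

In the first case the small particles record only the number and mass of the feed. In the second they record only its mass. For every $\alpha$ strictly between $1$ and $2$, they determine the entire feed.

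### 6.2. Test Case II (Beta daughter distributions)

**Corollary 6.1.** *Let $h(z)=c\,z^{p-1}(1-z)^{q-1}$ with $p,q>0$, normalized as in (A2), and let $\alpha>0$. The operator $\Lambda$ has finite rank in the following two cases:*

- *$q=1$ and $(p+1)/\alpha\in\mathbb N$;*
- *$q=2$ and at least one of $(p+1)/\alpha$ and $(p+2)/\alpha$ belongs to $\mathbb N$.*

*In every other case, $\Lambda$ is injective and has dense range.*

*Proof.* Theorem 5.1 covers non-integer $q$. For integer $q$, (A3) holds, so by Theorems 4.1 and 5.1 it remains to find the resonant pairs. With $(y)_q=y(y+1)\cdots(y+q-1)$,

$$
\kappa(s)=1-\frac{(p+1)_q}{(s+p+1)_q}.
$$

For $q=1$ and $q=2$ this equals, respectively,

$$
\frac s{s+p+1}\qquad\text{and}\qquad\frac{s(s+2p+3)}{(s+p+1)(s+p+2)}.
$$

The possible pairings give exactly the listed conditions.

Let $q\ge3$. On $[1-q,0]$ we have $|(y)_q|\le q!<(p+1)_q$. On each of the two complementary half-lines, $(y)_q$ has nonvanishing derivative. So at most two of the $q$ zeros of $\kappa$, counted with multiplicity, are real. All its poles are real, and therefore no pairing exists. ∎
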